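# A Short Proof that Ceteris Paribus Logic Embeds Bounded Group STIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grossi, Lorini and Schwarzentruber showed that atemporal group STIT, with finitely many agents and at most $2^m$ actions per agent, embeds into a ceteris paribus logic over sets of atoms (PECP). The article gives a shorter proof of this theorem, at full strength. One explicit model replaces the original sequence of copying constructions and its bisimulation argument. Short proofs are also given for their embeddings of individual STIT and of the coalition logic of propositional control (CL−PC), and for the NEXPTIME-completeness of PECP over infinitely many atoms.

## 1. INTRODUCTION

A coalition forces a property of outcomes when that property holds however the remaining players act. If each player's action is written down in the truth values of some atoms, forcing becomes a ceteris paribus notion: the property holds wherever the coalition's atoms keep their present values.

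This reading, which goes back to [vBGR09], was turned into a theorem by Grossi, Lorini and Schwarzentruber [GLS13, Theorem 2]. For a formula $\varphi$ of atemporal group STIT, they prove three conditions equivalent:

1. $\varphi$ has a model with at most $2^m$ actions per agent;
2. $\varphi$ has a model with exactly $2^m$ actions per agent;
3. a translation of $\varphi$, using $m$ fresh atoms per agent, is satisfiable in the ceteris paribus logic PECP.

This is their central result. All their other embeddings into PECP, and their lower bounds, are derived from it.

Their proof runs $1\Rightarrow2\Rightarrow3\Rightarrow1$, and most of the work is in $1\Rightarrow2$. A sequence of models is built, one per agent. Each stage adds copies of one action and rebuilds the other agents' relations by composing them with a copy relation. Each stage has to be a STIT-model again, and has to be bisimilar to its predecessor for all coalitions. Only then are the actions given binary names.

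The present paper runs the cycle in the opposite direction and lets an action have several names. We pair each world with each list of names for the actions performed there. The pairs form a PECP-model, so there are no relations to construct and no frame conditions to verify. One equivalence, (∗) below, handles all coalitions at once. The implication $1\Rightarrow2$ then needs no argument of its own.

*Structure of the paper.* Section 2 recalls PECP and discusses earlier work. Section 3 proves the main theorem, without appeal to any outside result, and applies it to individual STIT. Section 4 treats CL−PC, and Section 5 concludes. Two proofs that the main theorem does not need are in the appendix.

## 2. A CETERIS PARIBUS LOGIC OVER SETS OF ATOMS

### 2.1 Syntax and semantics of PECP

Fix a countably infinite set $\mathbf P$ of atoms. With $p\in\mathbf P$ and $X\subseteq\mathbf P$ finite, the formulae are

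$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\langle X\rangle\varphi ,$$

and $[X]$ abbreviates $\neg\langle X\rangle\neg$.

DEFINITION 1. *(PECP-models) A PECP-model $\mathcal N=(U,V)$ consists of a non-empty set $U$ and a valuation $V:\mathbf P\to2^U$. Write $\ell(u)$ for the set of atoms true at $u$, and put $u\sim_X v$ iff $\ell(u)\cap X=\ell(v)\cap X$. Atoms and connectives are interpreted as usual, and*

$$\mathcal N,u\models\langle X\rangle\varphi\iff \mathcal N,v\models\varphi\text{ for some }v\sim_X u .$$

In particular, $[\emptyset]$ is the global modality.

### 2.2 Full models

Let $C\subseteq\mathbf P$ be finite. Call $\mathcal N$ *full on $C$* if every subset of $C$ equals $\ell(u)\cap C$ for some state $u$. Following [GLS13], let

$$GRID(C)\stackrel{\text{def}}{=}\bigwedge_{x\in C}[\emptyset]\big((x\to\langle C\setminus\{x\}\rangle\neg x)\wedge(\neg x\to\langle C\setminus\{x\}\rangle x)\big).$$

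FACT 1. *$GRID(C)$ holds at a state of $\mathcal N$ iff $\mathcal N$ is full on $C$.*

PROOF. The formula says that the family $\{\ell(u)\cap C:u\in U\}$ is closed under adding or removing one element of $C$. The only non-empty family with this property is $2^C$. □

### 2.3 Relation to earlier work

The logic, the grid formula, the translations and the results reproved here come from [GLS13]. So do the ideas of duplicating actions and naming them in binary, and Fact 2 below is the argument used there for $3\Rightarrow1$. An extended version appeared as [GLS15]. Our comparisons and theorem numbers refer to [GLS13]; we have not checked the proofs in the extended version.

What we contribute to the main theorem is the direct proof of $1\Rightarrow3$. Its tools are standard. The model of pairs is a fibre product, similar in shape to the product update of dynamic epistemic logic [vKv07], and (∗) says that its projection is a bounded morphism [BdRV01]. STIT has been related to games in a similar spirit by van Benthem and Pacuit [vBP14], who embed basic STIT into a logic of matrix games. States that record refined actions also occur in the temporal setting of [RD25].

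## 3. PECP EMBEDDING OF ATEMPORAL STIT

### 3.1 Atemporal group STIT

Let $AGT=\{1,\dots,n\}$. With $p\in\mathbf P$ and $J\subseteq AGT$, the formulae of group STIT are

$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid[J:stit]\varphi .$$

We write $\langle J:stit\rangle$ for the dual operator, and $j$ for $\{j\}$.

DEFINITION 2. *(STIT-models [HS08]) A STIT-model $\mathcal M=(W,\{R_j\}_{j\in AGT},V)$ consists of a non-empty set $W$, equivalence relations $R_j$ on $W$, and a valuation $V$. The $R_j$-classes are the* actions *of $j$. We require* independence: *whenever one action is selected for each agent, the selected actions have a world in common. Put $R_J=\bigcap_{j\in J}R_j$, with $R_\emptyset=W^2$, and*

$$\mathcal M,w\models[J:stit]\varphi\iff\mathcal M,v\models\varphi\text{ for all }v\in R_J(w).$$

One may also let $R_\emptyset$ be any equivalence relation containing the $R_j$, with independence inside each of its classes. This changes none of the theorems below. Restricting such a model to the $R_\emptyset$-class of the world of evaluation gives a model as above, preserves truth, and adds no actions.

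Let $C_1,\dots,C_n$ be pairwise disjoint finite sets of atoms. Put $C_J=\bigcup_{j\in J}C_j$ and $C=C_{AGT}$. The translation $tr$ fixes atoms, commutes with $\neg$ and $\wedge$, and satisfies

$$tr([J:stit]\varphi)=[C_J]\,tr(\varphi).$$

FACT 2. *If the PECP-model $(U,V)$ is full on $C$, then $(U,\{\sim_{C_j}\}_{j\in AGT},V)$ is a STIT-model. In it, $R_J={\sim_{C_J}}$ for all $J$, and agent $j$ has exactly $2^{|C_j|}$ actions.*

PROOF. By definition, $\bigcap_{j\in J}{\sim_{C_j}}={\sim_{C_J}}$. By fullness, the sets $\{u:\ell(u)\cap C_j=a\}$ for $a\subseteq C_j$ are all non-empty, so they are the actions of $j$. The actions given by $a_1,\dots,a_n$ share any state $u$ with $\ell(u)\cap C=a_1\cup\dots\cup a_n$, and fullness provides one. □

The main theorem follows. In the notation of [GLS13], $C_j$ is the set $\mathfrak R^j_m$ of atoms reserved for the actions of $j$, $GRID(C)$ is $GRID_m$, and $tr$ is $tr_2$.

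THEOREM 1. *([GLS13, Theorem 2]) Let $\varphi$ be a group STIT formula and $m\ge0$. Let $C_1,\dots,C_n$ be pairwise disjoint sets of $m$ atoms each, none occurring in $\varphi$. The following are equivalent:*

1. *$\varphi$ is satisfiable in a STIT-model with at most $2^m$ actions per agent;*
2. *$\varphi$ is satisfiable in a STIT-model with exactly $2^m$ actions per agent;*
3. *$GRID(C)\wedge tr(\varphi)$ is PECP-satisfiable.*

PROOF. $\boxed{1\Rightarrow3}$ Let $\mathcal M,w_0\models\varphi$, with at most $2^m$ actions per agent. For each $j$, choose a surjection $A_j$ from $2^{C_j}$ onto the set of actions of $j$. For $s\subseteq C$, write $s_j=s\cap C_j$. Let $\mathcal N$ be the PECP-model with states

$$U=\{(w,s)\in W\times2^C:\ w\in A_j(s_j)\text{ for all }j\},$$

where the atoms true at $(w,s)$ are those of $s$, together with the atoms outside $C$ that are true at $w$. Every $w$ occurs in some pair, by surjectivity. Every $s$ occurs in some pair, by independence, so $GRID(C)$ holds by Fact 1.

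For all $(w,s)\in U$, $v\in W$ and $J\subseteq AGT$,

$$v\in R_J(w)\iff (v,t)\in U\text{ for some }t\text{ with }t\cap C_J=s\cap C_J.\tag{∗}$$

Indeed, $R_j(w)=A_j(s_j)$, so the left side says that $v\in A_j(s_j)$ for all $j\in J$. The right side says the same, and also that for each $j\notin J$ there is some $t_j\subseteq C_j$ with $v\in A_j(t_j)$. This extra condition always holds, by surjectivity.

We now show, by induction on formulae $\psi$ with no atom in $C$, that for all $(w,s)\in U$

$$\mathcal N,(w,s)\models tr(\psi)\iff\mathcal M,w\models\psi .$$

Atoms and connectives are immediate. For the modal case,

$$\begin{aligned}
&\mathcal N,(w,s)\models[C_J]\,tr(\psi)\\
&\quad\iff\mathcal M,v\models\psi\text{ for all }(v,t)\in U\text{ with }t\cap C_J=s\cap C_J&&\text{(by I.H.)}\\
&\quad\iff\mathcal M,v\models\psi\text{ for all }v\in R_J(w)&&\text{(by (∗))}.
\end{aligned}$$

Hence $GRID(C)\wedge tr(\varphi)$ holds at any pair $(w_0,s)\in U$.

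$\boxed{3\Rightarrow2}$ By Facts 1 and 2, a model of $GRID(C)\wedge tr(\varphi)$ can be read as a STIT-model with exactly $2^m$ actions per agent. There $[J:stit]$ and $[C_J]$ quantify over the same relation, so $\varphi$ holds wherever $tr(\varphi)$ does.

$\boxed{2\Rightarrow1}$ Trivial. □

EXAMPLE 1. *Let $W=\{w,v\}$. Agent 1 has the actions $\{w\}$ and $\{v\}$, and agent 2 has only the action $W$. Take $C_1=\{x\}$ and $C_2=\{y\}$, with $A_1(\emptyset)=\{w\}$, $A_1(\{x\})=\{v\}$ and $A_2(\emptyset)=A_2(\{y\})=W$. Then $U$ consists of $(w,\emptyset)$, $(w,\{y\})$, $(v,\{x\})$ and $(v,\{x,y\})$. The action of agent 2 has been duplicated simply by having two names.*

### 3.2 Atemporal individual STIT

In individual STIT, all operators have the form $[j:stit]$. The bound on actions then costs nothing. The relations used to show this are those of the filtration in [BHT08, Lemma 7], but no quotient is needed.

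THEOREM 2. *([GLS13, Theorem 3]) If $\varphi$ is an individual STIT formula of length $m$, then each item of Theorem 1 is equivalent to the STIT-satisfiability of $\varphi$.*

PROOF. It suffices to derive item 1 from $\mathcal M,w_0\models\varphi$. Let $wR'_jv$ iff $w$ and $v$ satisfy the same subformulae of $\varphi$ of the form $[j:stit]\psi$. Then $R'_j$ has at most $2^m$ classes and contains $R_j$. Enlarging actions preserves independence, so $\mathcal M'=(W,\{R'_j\}_{j\in AGT},V)$ is a STIT-model.

By induction, $\mathcal M$ and $\mathcal M'$ agree on the subformulae of $\varphi$ at every world. For the modal case, suppose $\mathcal M,w\models[j:stit]\psi$ and $wR'_jv$. Then $\mathcal M,v\models[j:stit]\psi$, so $\psi$ holds at $v$ in $\mathcal M$, and hence in $\mathcal M'$. The converse follows from $R_j\subseteq R'_j$. □

In [GLS13], this embedding transfers NEXPTIME-hardness from individual STIT to PECP, and the upper bound comes from a translation into S5. Appendix A obtains both bounds without either translation.

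THEOREM 3. *([GLS13, Corollaries 1 and 2]) Over infinitely many atoms, PECP-satisfiability is NEXPTIME-complete.*

## 4. RELATING CL−PC WITH STIT AND PECP

### 4.1 Syntax and semantics of CL−PC

Fix a finite set $Q\subseteq\mathbf P$. The formulae of CL−PC [vdHW05] are built from $Q$ with $\neg$, $\wedge$ and operators $\Diamond_J$ for $J\subseteq AGT$.

DEFINITION 3. *(CL−PC models) A model is a tuple $(Q_1,\dots,Q_n,X)$, where the possibly empty sets $Q_j$ partition $Q$, and $X\subseteq Q$ is the set of true atoms. Put $Q_J=\bigcup_{j\in J}Q_j$. The model satisfies $\Diamond_J\varphi$ iff $(Q_1,\dots,Q_n,Y)\models\varphi$ for some $Y\subseteq Q$ that agrees with $X$ on $Q_{AGT\setminus J}$.*

### 4.2 Embedding CL−PC into STIT

The translation $tr'$ fixes atoms, commutes with $\neg$ and $\wedge$, and satisfies

$$tr'(\Diamond_J\varphi)=\langle AGT\setminus J:stit\rangle\,tr'(\varphi).$$

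Let $\Gamma$ be the conjunction of the following formulae from [GLS13], where $p$ ranges over $Q$ and $i,j$ over $AGT$:

$$\begin{aligned}
EXC^+&=\textstyle\bigwedge_{p}\bigwedge_{i\ne j}\big(\langle\emptyset:stit\rangle[i:stit]p\to\neg\langle\emptyset:stit\rangle[j:stit]p\big)\\
EXC^-&=\textstyle\bigwedge_{p}\bigwedge_{i\ne j}\big(\langle\emptyset:stit\rangle[i:stit]p\to\neg\langle\emptyset:stit\rangle[j:stit]\neg p\big)\\
COMPL&=\textstyle\bigwedge_{p}\bigvee_{i}[\emptyset:stit]\big([i:stit]p\vee[i:stit]\neg p\big)\\
GRID^*&=\textstyle\bigwedge_{X\subseteq Q}\langle\emptyset:stit\rangle\big(\bigwedge_{p\in X}p\wedge\bigwedge_{p\in Q\setminus X}\neg p\big).
\end{aligned}$$

The next theorem is proved in Appendix B, again by one equation for all coalitions.

THEOREM 4. *([GLS13, Theorem 6]) Let $m=|Q|$. A CL−PC formula $\varphi$ is satisfiable iff $\Gamma\wedge tr'(\varphi)$ is satisfiable in a STIT-model with at most $2^m$ actions per agent.*

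Combining it with Theorem 1 gives the last embedding.

COROLLARY 1. *([GLS13, Corollary 3]) Let $C_1,\dots,C_n$ be pairwise disjoint sets of $|Q|$ atoms each, all outside $Q$. A CL−PC formula $\varphi$ is satisfiable iff $GRID(C)\wedge tr(\Gamma\wedge tr'(\varphi))$ is PECP-satisfiable.*

## 5. CONCLUSIONS

The embedding of bounded group STIT into PECP rests on two observations. Every action has a name, which gives (∗). Every list of names has an outcome, which gives the grid formula. Names need not be unique, so the model does not have to be padded beforehand.

We have not revisited the axiomatization of PECP or the PSPACE bounds for its nested fragment, for which the reader is referred to [GLS13].

# APPENDIX

## A. PROOF OF THEOREM 3

Over infinitely many atoms, PECP-satisfiability is NEXPTIME-complete.

We use the following standard problem, the truth of dependency quantified Boolean formulae. An instance is a propositional formula $\theta$ over a finite set $X$ of atoms and further atoms $y_1,\dots,y_k$, together with sets $D_1,\dots,D_k\subseteq X$. It is *true* if there are functions $f_i:2^{D_i}\to\{0,1\}$ such that, for every $s\subseteq X$, $\theta$ holds when $X$ is evaluated by $s$ and each $y_i$ by $f_i(s\cap D_i)$. Deciding truth is NEXPTIME-complete [PRA01]; see also [Vir14, Theorem 3.3]. Our reduction is patterned on its use for dependence logics in [LV11, Vir14].

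PROOF. $\boxed{\text{Upper bound}}$ Let $S$ be the set of atoms occurring in $\varphi$, including those in modal indices. In a model of $\varphi$, keep one representative $r(u)$ of each $\sim_S$-class. For $X\subseteq S$, we have $u\sim_Xv$ iff $r(u)\sim_Xr(v)$. By induction, a subformula of $\varphi$ holds at $u$ iff it holds at $r(u)$ in the smaller model. So it suffices to guess a model with at most $2^{|S|}$ states and evaluate $\varphi$, which takes exponential time.

$\boxed{\text{Lower bound}}$ Map an instance to the polynomial-size formula

$$GRID(X)\wedge[\emptyset]\Big(\theta\wedge\bigwedge_{i\le k}\big([D_i]y_i\vee[D_i]\neg y_i\big)\Big).$$

If functions $f_i$ witness that the instance is true, take one state for each $s\subseteq X$, evaluating $X$ by $s$ and $y_i$ by $f_i(s\cap D_i)$. This model satisfies the formula.

Conversely, any model of the formula is full on $X$, by Fact 1, and the value of $y_i$ at a state $u$ depends only on $\ell(u)\cap D_i$. This defines the functions $f_i$. They witness truth because every $s\subseteq X$ is realized and $\theta$ holds at every state. □

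## B. PROOF OF THEOREM 4

Let $m=|Q|$. A CL−PC formula $\varphi$ is satisfiable iff $\Gamma\wedge tr'(\varphi)$ is satisfiable in a STIT-model with at most $2^m$ actions per agent.

PROOF. Here $\ell(w)$ denotes the set of atoms of $Q$ true at $w$. Suppose that a STIT-model $\mathcal M$ satisfies $GRID^*$, and that $Q_1,\dots,Q_n$ is a partition of $Q$ such that each atom of $Q_j$ has constant truth value on each action of $j$. Then, for all $K\subseteq AGT$ and $w\in W$,

$$\{\ell(v):v\in R_K(w)\}=\{Y\subseteq Q:Y\cap Q_K=\ell(w)\cap Q_K\}.$$

The inclusion $\subseteq$ follows from constancy. For $\supseteq$, use $GRID^*$ to pick $u$ with $\ell(u)=Y$, and independence to pick $v\in R_K(w)\cap R_{AGT\setminus K}(u)$. Then $\ell(v)$ agrees with $\ell(w)$ on $Q_K$ and with $\ell(u)$ elsewhere, so $\ell(v)=Y$.

For $K=AGT\setminus J$, this equation is the $\Diamond_J$ case of an induction on $\psi$ whose other cases are immediate. It yields

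$$\mathcal M,w\models tr'(\psi)\iff(Q_1,\dots,Q_n,\ell(w))\models\psi.\tag{∗∗}$$

$\boxed{\Leftarrow}$ Let $\mathcal M,w\models\Gamma\wedge tr'(\varphi)$. By $COMPL$, each atom of $Q$ can be assigned to an agent on each of whose actions it is constant. This gives a partition as above, and (∗∗) gives a model of $\varphi$.

$\boxed{\Rightarrow}$ Let $(Q_1,\dots,Q_n,X)\models\varphi$. Take the set of worlds $2^Q$, with $\ell(Y)=Y$ and $R_j={\sim_{Q_j}}$. By Fact 2, this is a STIT-model with at most $2^m$ actions per agent. It satisfies $GRID^*$, and the atoms of $Q_j$ are constant on each action of $j$, so it satisfies $COMPL$ too.

If $p\notin Q_i$, flipping $p$ never leaves an action of $i$, so $[i:stit]p$ and $[i:stit]\neg p$ are false everywhere. As the $Q_i$ are disjoint, $EXC^+$ and $EXC^-$ hold. Finally, $tr'(\varphi)$ holds at $X$ by (∗∗). □
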